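# Max-Min Multi-Objective Reinforcement Learning with Arbitrary Regularization: Global Convergence and Tight Rates for ERAM

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the last-iterate convergence rate of ERAM, the single-loop algorithm of Byeon et al. for max-min multi-objective reinforcement learning. The existing guarantee needs entropy regularization so strong that its bias bound exceeds the range of the returns. We prove global linear convergence for all positive regularization coefficients, under a step-size condition that is symmetric in the two players, and we identify the exact worst-case rate. We also give non-asymptotic bounds under exact and approximate policy evaluation, with no coverage assumption. With tuned parameters, the last iterate solves the unregularized problem to accuracy $\epsilon$ in $\tilde O((1-\gamma)^{-3}\epsilon^{-2})$ iterations. We show that no constant parameters improve this bound by more than logarithmic factors.

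## 1 Introduction

Multi-objective reinforcement learning (MORL) studies sequential decision problems whose reward is a vector. When the coordinates belong to different users, as in scheduling or traffic control, a natural goal is to make the smallest expected return as large as possible. This is **max-min MORL** [2]: $\max_\pi\min_{k=1,\dots,K}V_k^\pi$.

Byeon et al. [1] treat this problem as a regularized zero-sum game between a learner, who chooses the policy, and an adversary, who weights the objectives. Their algorithm, ERAM, takes one natural policy gradient (NPG) step and one mirror descent (MD) step per iteration. Their main theorem [1, Theorem 4.1] gives linear last-iterate convergence when the adversary is the slower player and the entropy coefficients $\tau,\tau_w$ satisfy

$$\tau\tau_w\ \ge\ \frac{12K(r_{\max}+\tau\log|A|)^2}{(1-\gamma)^4}.\tag{1}$$

Approximating the max-min problem requires both coefficients to be small, which (1) forbids. We remove (1) without changing the algorithm. The paper makes three contributions.

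- We prove that ERAM converges from every positive initialization for all $\tau,\tau_w>0$, with suitable constant step sizes. Either player may be the faster one, or both may move at the same speed.
- We find the exact worst-case linear rate as a function of the step sizes and one coupling number $\kappa$. We also prove non-asymptotic bounds that do not depend on the number of states or on the initial distribution.
- We show that the last-iterate complexity of ERAM for unregularized max-min MORL is $\tilde\Theta(r_{\max}^2(1-\gamma)^{-3}\epsilon^{-2})$. The closest recent analysis, for the analogous single-loop method in constrained MDPs, gives $\tilde O(\epsilon^{-5})$, or $\tilde O(\epsilon^{-3.5})$ after a warm start [4].

## 2 Background

**Multi-objective Markov decision process.** A MOMDP $\langle S,A,P,\mu,\mathbf r,\gamma\rangle$ has finite state and action spaces, an arbitrary initial distribution $\mu$, a discount factor $\gamma\in(0,1)$, and a reward $\mathbf r=(r_1,\dots,r_K)$. We assume $|A|,K\ge2$, fix $r_{\max}>0$ with $|r_k|\le r_{\max}$, and write $N=1/(1-\gamma)$.

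The return vector of a policy is $\mathbf V^\pi=\mathbb E_{\mu,\pi}\sum_n\gamma^n\mathbf r(s_n,a_n)$, and its discounted entropy is $\tilde H(\pi)=-\mathbb E_{\mu,\pi}\sum_n\gamma^n\log\pi(a_n|s_n)$. For $w$ in the simplex $\Delta^K$, let $H(w)$ be its Shannon entropy and let $r_w=\langle w,\mathbf r\rangle$. The soft action value of $\pi$ for the reward $r_w$ is $Q^\pi_{w,\tau}$.

**The regularized game.** The learner maximizes, and the adversary minimizes,

$$L(\pi,w)=\langle w,\mathbf V^\pi\rangle+\tau\tilde H(\pi)-\tau_wH(w).$$

Let $w^*$ minimize the strictly convex function $F(w)=\max_\pi L(\pi,w)$, and let $\pi^*$ be the soft-optimal policy for $r_{w^*}$. The pair $(\pi^*,w^*)$ is the Nash equilibrium studied in [1].

**Nash gap.** Accuracy in the unregularized problem is measured by

$$\mathrm{Gap}(\pi,w)=\max_{\pi'}\langle w,\mathbf V^{\pi'}\rangle-\min_kV_k^\pi .$$

If $\mathrm{Gap}(\pi,w)\le\epsilon$, then $\pi$ is $\epsilon$-optimal for max-min MORL. Since $0\le\tilde H\le N\log|A|$ and $0\le H\le\log K$, the equilibrium inequalities give

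$$\mathrm{Gap}(\pi^*,w^*)\le\tau N\log|A|+\tau_w\log K.\tag{2}$$

Under (1), the AM-GM inequality shows that the right side of (2) exceeds the trivial bound $2Nr_{\max}$.

## 3 The Method and Its Coupling Number

With a tabular softmax policy, ERAM [1] starts from strictly positive $\pi_0,w_0$ and iterates

$$\begin{aligned}\pi_{t+1}(a|s)&\propto\pi_t(a|s)^{1-p}\exp\!\big(p\,Q^{\pi_t}_{w_t,\tau}(s,a)/\tau\big),\\ w_{t+1}(k)&\propto w_t(k)^{1-q}\exp\!\big(-q\,V_k^{\pi_t}/\tau_w\big).\end{aligned}\tag{3}$$

In terms of the NPG step size $\eta$ and the MD step size $\lambda$ of [1], $p=\eta\tau/(1-\gamma)$ and $q=\lambda\tau_w/(1+\lambda\tau_w)$. We allow any $p,q\in(0,1]$. Our results are stated through

$$\kappa=\frac{r_{\max}^2}{\tau\tau_w(1-\gamma)^2},\qquad \rho_\star=\max\Big\{1-p,\ 1-q,\ \sqrt{(1-p)(1-q)+pq\kappa}\Big\}.$$

The coupling number $\kappa$ measures how strongly a change of weights feeds back on itself through the two best responses. Condition (1) forces $\kappa\le(1-\gamma)^2/(12K)$, whereas accurate solutions require large $\kappa$.

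## 4 Theoretical Analysis

We bound the three errors considered in [1], using the stronger $\ell_1$ norm for the weights:

$$\mathrm{err}_t=\max\Big\{\|\log\pi^*-\log\pi_t\|_\infty,\ \|w^*-w_t\|_1,\ \|Q^{\pi^*}_{w^*,\tau}-Q^{\pi_t}_{w_t,\tau}\|_\infty\Big\}.$$

**Global convergence with exact policy evaluation:** Our main theorem places no restriction on the regularization.

**Theorem 4.1.** *Let $\tau,\tau_w>0$ be arbitrary, and suppose that*

$$48\,\kappa\min\{p,q\}\le\max\{p,q,1-\gamma\}.\tag{4}$$

*Then $\rho_\star<1-\frac12\min\{p,q\}$. For every MOMDP, every initialization and every $\rho>\rho_\star$, there is a constant $C$ such that $\mathrm{err}_t\le C\rho^t$ for all $t$.*

*Proof:* See Appendix D.

The proof in [1] takes $q=p^2$ with $p<1/2$, and (1) gives $\kappa\le1/24$. In that setting $48\kappa q\le p$ and $\rho_\star=1-p^2$. Theorem 4.1 therefore contains [1, Theorem 4.1] and improves its rate bound $1-p^2/2$.

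The next result also controls the constant. We call a constant *moderate* if it is bounded by a fixed polynomial in

$$N,\quad 1/p,\quad 1/q,\quad \tau^{\pm1},\quad \tau_w^{\pm1},\quad r_{\max}^{\pm1},\quad \|\log\pi_0\|_\infty,\quad \|\log w_0\|_\infty .$$

Such a bound does not involve $|S|$, $P$ or $\mu$. Under uniform initialization it is polylogarithmic in $|A|$ and $K$.

**Theorem 4.2.** *For all $\tau,\tau_w>0$, the bound $\mathrm{err}_t\le C\rho^t$ holds with a moderate $C$ in each of the following cases.*

*(a) $48\kappa q\le p$, with $\rho=1-\frac1{12}\min\{q,(1-\gamma)p\}$.*

*(b) $p\le\frac{1-\gamma}2$ and $48\kappa\min\{p,q\}\le1-\gamma$, with $\rho=1-\frac1{64}\min\{p,q\}$.*

*Proof:* See Appendices C and E.

**Corollary 4.3.** *Take $p=1$ and $q=1/(1+48\kappa)$.*

*(a) For a moderate $C$, we have $\mathrm{err}_t\le\epsilon$ for all $t\ge T$, where $T=O\big((\kappa+\frac1{1-\gamma})\log\frac C\epsilon\big)$.*

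*(b) Let $\epsilon\le Nr_{\max}$, $\tau=\frac{(1-\gamma)\epsilon}{3\log|A|}$ and $\tau_w=\frac{\epsilon}{3\log K}$, and initialize uniformly. Then $\mathrm{Gap}(\pi_t,w_t)\le\epsilon$ for all $t\ge T$, where*

$$T=\tilde O\!\left(\frac{r_{\max}^2\log|A|\log K}{(1-\gamma)^3\epsilon^2}\right).$$

*Another positive initialization changes only the logarithmic factor.*

*Proof:* See Appendix F.

**Global convergence with approximate policy evaluation:** Condition (1) can also be removed from [1, Theorem 4.3].

**Theorem 4.4.** *Suppose that (3) is run with estimates $\widehat Q_t,\widehat{\mathbf V}_t$ satisfying $\|\widehat Q_t-Q^{\pi_t}_{w_t,\tau}\|_\infty\le\delta$ and $\|\widehat{\mathbf V}_t-\mathbf V^{\pi_t}\|_\infty\le\delta$. If $48\kappa q\le p$, then $\mathrm{err}_t\le C(\rho^t+\delta)$, with a moderate $C$ and with $\rho$ as in Theorem 4.2(a).*

*Proof:* See Appendix C.

**Lower bounds:** Fix $\gamma$ and $r_{\max}$, and let $\mathcal M$ be the class of MOMDPs with $|S|\le3$, $|A|=K=2$ and $|r_k|\le r_{\max}$.

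**Theorem 4.5.** *Let $\tau,\tau_w>0$ and $p,q\in(0,1]$ be arbitrary.*

*(a) Some MOMDP in $\mathcal M$ and some initialization give*

$$\limsup_{t\to\infty}\mathrm{err}_t^{1/t}\ \ge\ \min\{\rho_\star,1\}\ \ge\ \frac{\kappa}{1+\kappa}.$$

*If $1+\kappa>1/p+1/q$, they can be chosen so that $\mathrm{err}_t\not\to0$.*

*(b) Let $\epsilon\le Nr_{\max}/10$. Suppose that $\mathrm{Gap}(\pi_t,w_t)\le\epsilon$ for all $t\ge T$, for every MOMDP in $\mathcal M$ and every initialization with probabilities in $[\frac14,\frac34]$. Then*

$$T\ \ge\ \frac{r_{\max}^2}{160(1-\gamma)^3\epsilon^2}.$$

*Proof:* See Appendix G.

Thus $\rho_\star$ is the exact worst-case rate throughout (4). Among constant parameter choices for ERAM, the factor multiplying the logarithm in Corollary 4.3(a) is optimal up to a constant when $\kappa\ge N$. Corollary 4.3(b) is optimal up to logarithms in both $\epsilon$ and the horizon.

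Part (a) also shows that $\kappa\min\{p,q\}<2$ is necessary for convergence on all instances. Hence (4) is sharp up to a constant whenever the faster player takes a step of constant size.

## 5 Related Works

**Max-min MORL.** Park et al. [2] gave a convex formulation and a double-loop algorithm. The game and the algorithm analyzed here are due to Byeon et al. [1]. Zhou et al. [7] obtain an $\tilde O(1/T)$ rate for the max-min criterion with a different method, which uses inner loops and whose guarantee concerns an average over iterates.

**Primal-dual methods.** For constrained MDPs, Ding et al. [5] prove that a regularized primal-dual method converges to a neighborhood of the regularized saddle point, which gives $\tilde O(\epsilon^{-6})$ iterations; see also [6]. They also give an optimistic method with an instance-dependent linear rate. Our potential $\Phi_t$ in Appendix D is modeled on theirs.

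The closest analysis is that of Lu et al. [4], who view one NPG step per dual update as tracking a moving best response. Without coverage assumptions, they obtain $\tilde O(\epsilon^{-5})$ iterations, $\tilde O(\epsilon^{-3.5})$ after a warm start, and $\tilde O(\epsilon^{-2})$ with an inner loop. Corollary 4.3(b) reaches the last exponent in the max-min setting, with one policy evaluation per iteration and no warm start.

**Game-theoretic learning with regularization.** Sokota et al. [8] prove linear convergence of regularized MD with a common step size in monotone games. That assumption can fail here because the return is not concave in the policy. Cen et al. [9] analyze an optimistic method for Markov games in which both strategies depend on the state. Combining a dual error with a tracking error is a known technique for bilinear saddle problems [10], as is the spectral analysis of simultaneous updates [11].

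**Regularized policy optimization.** The improvement and three-point identities for NPG come from [3, 12], and the potential $\Psi_t$ in Appendix E adapts that of Lan [12]. Lemma A.1(b) is from [15, 16]. The view of policy iteration as Newton's method goes back to [13]. Local quadratic convergence of soft policy iteration is shown in [3, 14], within a radius of order $\tau(1-\gamma)$ in [14]. Lemma B.1 is a global estimate of this type without the horizon factor, which we need to match Theorem 4.5.

## 6 Conclusion

We have shown that ERAM converges globally for every level of regularization, and that the learner need not be the faster player. Its worst-case rate is $\rho_\star$, and its last-iterate complexity for max-min MORL is $\tilde\Theta(r_{\max}^2(1-\gamma)^{-3}\epsilon^{-2})$. Appendix H states what remains open.

## References

[1] W. Byeon, G. Park, J. Chae, A. Leshem, Y. Sung. Multi-objective reinforcement learning with max-min criterion: A game-theoretic approach. NeurIPS, 2025. arXiv:2510.20235.

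[2] G. Park et al. The max-min formulation of multi-objective reinforcement learning: From theory to a model-free algorithm. ICML, 2024.

[3] S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. Operations Research, 2022.

[4] M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026.

[5] D. Ding, C.-Y. Wei, K. Zhang, A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. NeurIPS, 2023.

[6] A. Müller, P. Alatur, V. Cevher, G. Ramponi, N. He. Truly no-regret learning in constrained MDPs. ICML, 2024.

[7] R. Zhou, T. Liu, D. Kalathil, P. R. Kumar, C. Tian. Anchor-changing regularized natural policy gradient for multi-objective reinforcement learning. NeurIPS, 2022.

[8] S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. ICLR, 2023.

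[9] S. Cen, Y. Chi, S. S. Du, L. Xiao. Faster last-iterate convergence of policy optimization in zero-sum Markov games. ICLR, 2023.

[10] S. S. Du, W. Hu. Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity. AISTATS, 2019.

[11] G. Zhang, Y. Wang, L. Lessard, R. Grosse. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. AISTATS, 2022.

[12] G. Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. Mathematical Programming, 2023.

[13] M. L. Puterman, S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. Mathematics of Operations Research, 1979.

[14] J. Liu, W. Li, K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

[15] J. Bas-Serrano, S. Curi, A. Krause, G. Neu. Logistic Q-learning. AISTATS, 2021.

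[16] A. Moulin, G. Neu. Optimistic planning by regularized dynamic programming. ICML, 2023.

## A Glossary and Basic Facts

Dividing $\mathbf r,\tau,\tau_w,\delta$ by $\tau$ changes neither the iterates nor $\kappa$. In Appendices A–E we therefore take $\tau=1$. We write $\sigma=\tau_w$ and $\Lambda=Nr_{\max}$, so that $\kappa=\Lambda^2/\sigma$. Policies are strictly positive, inequalities between functions are pointwise, and $\nu g=\sum_s\nu(s)g(s)$.

| Notation | Description, for a reward $f:S\times A\to\mathbb R$ |
|---|---|
| $\lVert f\rVert_N$ | $N\lVert f\rVert_\infty$ |
| $\mathbb E_\pi$, $P^\pi$ | statewise average over actions; state transition matrix |
| $\Gamma^\pi$ | $(I-\gamma P^\pi)^{-1}$, nonnegative with row sums $N$ |
| $v^\pi[f]$, $V^\pi[f]$ | plain value $\Gamma^\pi\mathbb E_\pi f$; soft value $v^\pi[f-\log\pi]$ |
| $Q^\pi[f]$ | $f+\gamma PV^\pi[f]$ |
| $V^\star[f]$, $\pi[f]$ | soft-optimal value and policy |
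| $\mathrm{kl}(\pi,\pi')$ | statewise KL divergence |
| $\mathsf D(\pi,\pi')$ | $\Gamma^\pi\mathrm{kl}(\pi,\pi')$ |
| $d(\pi,\pi')(s)$ | $\lVert d^\pi_s-d^{\pi'}_s\rVert_1$, where $d_s^\pi$ is the normalized state-action occupancy from $s$ |

### A.1 Values and occupancies

Define $\mathsf T^\pi_fU=\mathbb E_\pi[f+\gamma PU-\log\pi]$ and $\mathsf T_fU=\log\sum_a\exp(f+\gamma PU)$. The operator $\mathsf T_f$ is a monotone $\gamma$-contraction with fixed point $V^\star[f]$. Direct calculation gives

$$\begin{aligned}V^\pi[f]-U&=\Gamma^\pi(\mathsf T^\pi_fU-U),\\ \mathsf T_fU-\mathsf T_f^\pi U&=\mathrm{kl}\big(\pi,\operatorname{softmax}(f+\gamma PU)\big).\end{aligned}\tag{5}$$

Taking $U=V^\star[f]$ yields

$$V^\star[f]-V^\pi[f]=\mathsf D(\pi,\pi[f]).\tag{6}$$

**Lemma A.1.** *The following hold at every state.*

*(a) $|v^\pi[f]-v^{\pi'}[f]|\le\|f\|_N\,d(\pi,\pi')$.*

*(b) $d(\pi,\pi')^2\le2\mathsf D(\pi,\pi')$.*

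*(c) $d(\pi[f],\pi[f'])\le\|f-f'\|_N$.*

*Proof.* Part (a) follows from $v^\pi[f](s)=N\langle d_s^\pi,f\rangle$.

For (b), let $x=\mathrm{KL}(d_s^\pi\|d_s^{\pi'})<\infty$. The state marginal of $d_s^\pi$ is $(1-\gamma)\delta_s+\gamma P^\top d_s^\pi$. By convexity and data processing, the two state marginals have divergence at most $\gamma x$. The chain rule gives $x\le\gamma x+(1-\gamma)\mathsf D(\pi,\pi')(s)$, and Pinsker's inequality applies.

For (c), put $\pi=\pi[f]$ and $\pi'=\pi[f']$. By (b), (6) and (a),

$$d(\pi,\pi')^2\le\mathsf D(\pi,\pi')+\mathsf D(\pi',\pi)=(v^\pi-v^{\pi'})[f-f']\le\|f-f'\|_N\,d(\pi,\pi').\qquad\square$$

### A.2 Optimality gaps

Write $\mathbf V_t=\mathbf V^{\pi_t}$, $\mathbf V^*=\mathbf V^{\pi^*}$, $Q_t=Q^{\pi_t}[r_{w_t}]$ and $Q^*=Q^{\pi^*}[r_{w^*}]$. The convex function $w\mapsto\mu V^\star[r_w]$ has the subgradient $\mathbf V^{\pi[r_w]}$. This subgradient is continuous by Lemma A.1, so it is a gradient. Optimality of $w^*$ then gives $w^*=\operatorname{softmax}(-\mathbf V^*/\sigma)$, and hence

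$$L(\pi^*,w)-L(\pi^*,w^*)=\sigma\mathrm{KL}(w\|w^*).\tag{7}$$

We use the following gaps:

$$\begin{aligned}y_t&=\Lambda\|w_t-w^*\|_1,&\omega_t&=\Lambda\|w_{t+1}-w_t\|_1,\\ M_t&=\sigma\mathrm{KL}(w^*\|w_t),&M'_t&=\sigma\mathrm{KL}(w_t\|w^*),\\ \mathcal E_t&=F(w_t)-F(w^*),&G_t&=V^\star[r_{w^*}]-V^{\pi_t}[r_{w^*}]=\mathsf D(\pi_t,\pi^*).\end{aligned}$$

By Pinsker's inequality and (7),

$$y_t^2\le2\kappa\min\{M_t,M_t'\},\qquad M'_t\le\mathcal E_t.\tag{8}$$

Soft values for the rewards $r_w$ are at most $\Lambda+N\log|A|$ in absolute value. Also, $\log|A|\le\|\log\pi_0\|_\infty$ and $\log K\le\|\log w_0\|_\infty$. It follows that $\mathcal E_t$, $G_t$, $Q^*$, $M_0$ and $\mathsf D(\pi^*,\pi_0)$ are bounded by moderate constants.

Let $\widehat{\mathbf V}_t$ be the vector used in the weight update. Taking logarithms in (3) shows that

$$\langle\widehat{\mathbf V}_t,u\rangle-\sigma H(u)-\tfrac\sigma q\big[\mathrm{KL}(u\|w_{t+1})-(1-q)\mathrm{KL}(u\|w_t)\big]$$

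does not depend on $u\in\Delta^K$. Comparing $u$ with $w_{t+1}$ and dropping a nonpositive term gives

$$\langle\widehat{\mathbf V}_t,w_{t+1}-u\rangle-\sigma H(w_{t+1})+\sigma H(u)\le\tfrac\sigma q\big[(1-q)\mathrm{KL}(u\|w_t)-\mathrm{KL}(u\|w_{t+1})\big].\tag{9}$$

For $u=w_t$, the right side is at most $-\omega_t^2/(2q\kappa)$.

**Lemma A.2.** *Let the evaluation error be at most $\delta$, and let $1-p/2\le\rho<1$. If $y_t+\|G_t\|_\infty\le C(\rho^t+\delta)$ with $C$ moderate, then $\mathrm{err}_t\le C'(\rho^t+\delta)$ with $C'$ moderate. If $\delta=0$ and $y_t+\|G_t\|_\infty\to0$, then $\mathrm{err}_t\to0$.*

*Proof.* We have $\|Q^*-Q_t\|_\infty\le\|G_t\|_\infty+y_t$. Let $o_t$ be the maximum over states of the range, over actions, of $\log\pi_t-\log\pi^*$. At each state this function has a nonnegative maximum and a nonpositive minimum, so $\|\log\pi_t-\log\pi^*\|_\infty\le o_t$. Since $\pi^*=\operatorname{softmax}(Q^*)$, the update gives

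$$o_{t+1}\le(1-p)o_t+2p\,(\|G_t\|_\infty+y_t+\delta).$$

Both claims follow, using $\sum_{j<t}p(1-p)^{t-1-j}\rho^j\le2\rho^t$ for the first. $\square$

## B Recursive Bounds for the Learner

**Lemma B.1.** *Suppose $U\le\mathsf T_RU$. Let $\pi=\operatorname{softmax}(R+\gamma PU)$ and $E=\|V^\star[R]-U\|_\infty$. Then*

$$V^\star[R]-V^\pi[R]\le\min\{\gamma E,\ E-1+e^{-E}\},\qquad d(\pi,\pi[R])\le\min\{E,2\}.$$

*Proof.* Put $W=V^\star[R]-U$, $W'=V^\star[R]-\mathsf T_RU$ and $g=\gamma PW$. Monotonicity and contraction give $0\le W'\le W\le E$ and $W'\le\gamma E$. Since $\log\pi[R]-\log\pi=g-W'$,

$$\mathbb E_\pi e^g=e^{W'},\qquad j:=\mathrm{kl}(\pi,\pi[R])=W'-\mathbb E_\pi g.$$

Let $\phi(x)=x-e^{-E}(e^x-1)$. This function is concave, is nondecreasing on $[0,E]$, and satisfies $\phi(0)=0$. The two identities above give $\mathbb E_\pi\phi(g)=\phi(W')-j$. Jensen's inequality gives $\phi(g)\ge\gamma P\phi(W)$. Therefore

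$$j+\gamma P^\pi\phi(W)\le\phi(W')\le\phi(W).$$

Applying $\Gamma^\pi$ shows that $\Gamma^\pi j\le\phi(W)$. Hence

$$\Gamma^\pi j=j+\gamma P^\pi\Gamma^\pi j\le\phi(W')\le\min\{\gamma E,\phi(E)\}.$$

By (6), this is the first claim. The second follows from Lemma A.1(b) and $\phi(E)\le E^2/2$. $\square$

**Lemma B.2.** *Let $f_0,f_1,\dots$ be arbitrary rewards, let $\pi_{t+1}\propto\pi_t^{1-p}\exp(pQ^{\pi_t}[f_t])$, and put $\ell_t=\|d(\pi_t,\pi[f_t])\|_\infty$. There are numbers $Y_t\ge0$, with $Y_0=6\|f_0-\log\pi_0\|_N^2$, such that*

$$Y_{t+1}\le\Big(1-\frac p{6N}\Big)Y_t-\frac p{13}\ell_t^2+\frac6p\|f_{t+1}-f_t\|_N^2,\tag{10}$$

$$\|G_t\|_\infty\le2Y_t+2\|f_t-r_{w^*}\|_N.\tag{11}$$

*Proof.* Set $R_0=\log\pi_0$, $U_0=0$, and

$$R_{t+1}=(1-p)R_t+pf_t,\qquad U_{t+1}=(1-p)U_t+pV^{\pi_t}[f_t].$$

By induction, $\pi_t=\operatorname{softmax}(R_t+\gamma PU_t)$. We claim that $U_t\le\mathsf T_{R_t}U_t$. Equality holds at $t=0$, and the induction step follows from (5):

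$$\mathsf T_{R_{t+1}}U_{t+1}\ge\mathsf T^{\pi_t}_{R_{t+1}}U_{t+1}=(1-p)\mathsf T_{R_t}U_t+pV^{\pi_t}[f_t]\ge U_{t+1}.$$

In particular, $U_t\le V^\star[R_t]$. Define

$$E_t=\|V^\star[R_t]-U_t\|_\infty,\quad e_t=\min\{E_t,2\},\quad z_t=\|f_t-R_t\|_N,\quad Y_t=E_t+6z_t^2.$$

Then $E_0=0$, and Lemmas B.1 and A.1(c) give $\ell_t\le e_t+z_t$.

By concavity, $1-e^{-E_t}\ge\frac{1-e^{-2}}2e_t\ge e_t^2/5$. Averaging the two value bounds of Lemma B.1 with weights $1/6$ and $5/6$ gives

$$V^\star[R_t]-V^{\pi_t}[R_t]\le E_t-\frac{E_t}{6N}-\frac{e_t^2}6.$$

With $\pi'=\pi[R_{t+1}]$, we also have

$$\begin{aligned}V^\star[R_{t+1}]&\le V^\star[R_t]+v^{\pi'}[R_{t+1}-R_t],\\ U_{t+1}&=(1-p)U_t+pV^{\pi_t}[R_t]+v^{\pi_t}[R_{t+1}-R_t].\end{aligned}$$

Here $\|R_{t+1}-R_t\|_N=pz_t$ and $d(\pi',\pi_t)\le e_t+pz_t$. Subtracting, and using $z_te_t\le e_t^2/12+3z_t^2$, we get

$$\begin{aligned}E_{t+1}&\le\Big(1-\frac p{6N}\Big)E_t-\frac p6e_t^2+pz_t(e_t+pz_t)\\&\le\Big(1-\frac p{6N}\Big)E_t-\frac p{12}e_t^2+4pz_t^2.\end{aligned}$$

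Next, $z_{t+1}\le(1-p)z_t+\|f_{t+1}-f_t\|_N$, so by convexity $z_{t+1}^2\le(1-p)z_t^2+\|f_{t+1}-f_t\|_N^2/p$. Adding six times this inequality gives

$$Y_{t+1}\le\Big(1-\frac p{6N}\Big)Y_t-p\Big(\frac{e_t^2}{12}+z_t^2\Big)+\frac6p\|f_{t+1}-f_t\|_N^2.$$

Since $(e_t+z_t)^2\le13(e_t^2/12+z_t^2)$, this proves (10).

Finally, $e_t^2\le2E_t$, so $V^\star[f_t]-V^{\pi_t}[f_t]\le E_t+z_t\ell_t\le2Y_t$. Both values are 1-Lipschitz in the reward with respect to $\|\cdot\|_N$, which gives (11). $\square$

## C Proof of Theorems 4.2(a) and 4.4

Theorem 4.2(a) is the case $\delta=0$ of Theorem 4.4.

**Evaluation errors as reward perturbations.** Let $\xi_t=(\widehat Q_t-Q_t)-\mathbb E_{\pi_t}(\widehat Q_t-Q_t)$ and $f_t=r_{w_t}+\xi_t$. Since $v^{\pi_t}[\xi_t]=0$, we have $Q^{\pi_t}[f_t]=Q_t+\xi_t$. This differs from $\widehat Q_t$ by a function of the state, so Lemma B.2 applies.

Put $\zeta=(2N+1/\Lambda)\delta$, $\pi'=\pi[r_{w_{t+1}}]$ and $g_t=\|\widehat{\mathbf V}_t-\mathbf V^{\pi'}\|_\infty/\Lambda$. From $\|\xi_t\|_N\le2N\delta$ and Lemma A.1,

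$$g_t\le\ell_t+\omega_t+\zeta,\qquad\|f_{t+1}-f_t\|_N\le\omega_t+2\zeta.\tag{12}$$

**Recursive bound for the adversary.** For every $u$, we have $F(w_{t+1})-F(u)\le L(\pi',w_{t+1})-L(\pi',u)$. This is at most the left side of (9) plus $\Lambda g_t\|w_{t+1}-u\|_1$. Taking $u=w_t$ gives

$$\mathcal E_{t+1}-\mathcal E_t\le g_t\omega_t-\frac{\omega_t^2}{2q\kappa}\le q\kappa g_t^2-\frac{\omega_t^2}{4q\kappa}.\tag{13}$$

Now take $u=w^*$. By (8), $g_ty_{t+1}\le\kappa g_t^2+\mathcal E_{t+1}/2$, so

$$\tfrac q2\mathcal E_{t+1}+M_{t+1}\le(1-q)M_t+q\kappa g_t^2.$$

Let $\mathcal W_t=(1+q/2)\mathcal E_t+M_t$. Since $(1-q/3)(1+q/2)\ge1$, adding the last two displays gives

$$\mathcal W_{t+1}\le\Big(1-\frac q3\Big)\mathcal W_t+2q\kappa g_t^2-\frac{\omega_t^2}{4q\kappa}.\tag{14}$$

**Combining the two players.** Set

$$\Omega_t=\mathcal W_t+\frac{39q\kappa}pY_t,\qquad\varrho=\frac16\min\{q,p/N\}.$$

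By (12), $2g_t^2\le3\ell_t^2+12\omega_t^2+12\zeta^2$ and $\|f_{t+1}-f_t\|_N^2\le2\omega_t^2+8\zeta^2$. The $\ell_t^2$ terms from (10) and (14) cancel, leaving

$$\Omega_{t+1}\le(1-\varrho)\Omega_t+\Big(\frac{480q\kappa}{p^2}-\frac1{4q\kappa}\Big)\omega_t^2+\frac{1884q\kappa}{p^2}\zeta^2.$$

Because $q\kappa\le p/48$ and $48^2>1920$, the coefficient of $\omega_t^2$ is negative. Hence

$$\Omega_t\le(1-\varrho)^t\Omega_0+\frac{40\zeta^2}{p\varrho},$$

and $\Omega_0$ is moderate.

With $\rho=1-\varrho/2$, it follows that $y_t^2$ and $Y_t$ are at most $C(\rho^t+\delta)^2$ for a moderate $C$. If $\rho^t+\delta\le1$, then (11) gives $\|G_t\|_\infty\le C'(\rho^t+\delta)$ for a moderate $C'$. Otherwise the same bound holds because $G_t$ is bounded by a moderate constant. Lemma A.2 completes the proof. $\square$

## D Proof of Theorem 4.1

Evaluation is exact in this appendix, so Lemma B.2 applies with $f_t=r_{w_t}$.

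### D.1 Recursive bounds for all step sizes

Write $\Gamma=\Gamma^{\pi^*}$, $\mathsf D_t=\mathsf D(\pi^*,\pi_t)$, $D_t=\mu\mathsf D_t$, and

$$X_t=V^{\pi^*}[r_{w_t}]-V^{\pi_t}[r_{w_t}],\qquad B_t=V^{\pi_{t+1}}[r_{w_t}]-V^{\pi_t}[r_{w_t}].$$

The soft advantage $\mathsf A_t=Q_t-\log\pi_t-V^{\pi_t}[r_{w_t}]$ has mean zero under $\pi_t$. The update therefore reads $\log\pi_{t+1}-\log\pi_t=p\mathsf A_t-j_t$, with $j_t=\mathrm{kl}(\pi_t,\pi_{t+1})$. By (5), every policy $\pi$ satisfies

$$p\big(V^\pi[r_{w_t}]-V^{\pi_t}[r_{w_t}]\big)=(1-p)\mathsf D(\pi,\pi_t)-\mathsf D(\pi,\pi_{t+1})+\Gamma^\pi j_t.$$

Taking $\pi=\pi_{t+1}$ gives $pB_t\ge j_t\ge0$. With Lemma A.1(b), it also gives

$$d(\pi_{t+1},\pi_t)^2\le6pB_t\qquad\text{if }p\le2/3.\tag{15}$$

Taking $\pi=\pi^*$ gives

$$\tfrac1p(\mathsf D_{t+1}-\mathsf D_t)\le-\mathsf D_t-X_t+\Gamma B_t.\tag{16}$$

By Lemma A.1,

$$|X_t-G_t|\le y_t\sqrt{2G_t}\le G_t/2+y_t^2.\tag{17}$$

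For the adversary, let $I_t=\langle w_t-w_{t+1},\mathbf V_t-\mathbf V^*\rangle$. Lemma A.1 and Jensen's inequality give $I_t\le\omega_t\sqrt{2\min\{\mu G_t,D_t\}}$. Substituting (7) into (9), first with $u=w^*$ and then with $u=w_t$, yields

$$\tfrac1q(M_{t+1}-M_t)\le-M_t-M'_{t+1}-\langle w_{t+1}-w^*,\mathbf V_t-\mathbf V^*\rangle,\tag{18}$$

$$M'_{t+1}-M'_t\le I_t-\frac{\omega_t^2}{2q\kappa}\le2q\kappa D_t-\frac{\omega_t^2}{4q\kappa}.\tag{19}$$

Let $\Phi_t=D_t/p+M_t/q$. Since $\mu X_t=\mu G_t-\langle w_t-w^*,\mathbf V_t-\mathbf V^*\rangle$, inequalities (16) and (18) give

$$\Phi_{t+1}-\Phi_t\le-D_t-M_t-M'_{t+1}-\mu G_t+I_t+\mu\Gamma B_t.\tag{20}$$

The last term weights policy improvement by the occupancy of $\pi^*$. We bound it by telescoping, which avoids any comparison of occupancies through their ratios. The definitions and Lemma A.1(a) give

$$B_t\le X_t-X_{t+1}+\omega_t\,d(\pi^*,\pi_{t+1}).$$

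For $\mu_n=\mu(P^{\pi^*})^n$, we have $\gamma^n\mu_n\mathsf D_{t+1}\le D_{t+1}$. Consequently,

$$\mu\Gamma d(\pi^*,\pi_{t+1})\le\sum_{n\ge0}\gamma^n\sqrt{2\mu_n\mathsf D_{t+1}}\le\sum_{n\ge0}\gamma^{n/2}\sqrt{2D_{t+1}}\le2N\sqrt{2D_{t+1}}.$$

Now insert $2N\omega_t\sqrt{2D_{t+1}}\le D_{t+1}/4+8N^2\omega_t^2$ and $I_t\le\mu G_t+\omega_t^2/2$ into (20). The sequence $\Xi_t=\Phi_t-D_t/4+\mu\Gamma X_t$ then satisfies

$$\Xi_{t+1}-\Xi_t\le-\tfrac34D_t-M_t-M'_{t+1}+9N^2\omega_t^2.\tag{21}$$

Since $\Xi_t$ is bounded below, $\sum_t\omega_t^2<\infty$ implies $\sum_tM_t<\infty$.

### D.2 Global convergence

We show that $\sum_tM_t<\infty$ in four cases.

**Case 1: $20q\kappa\le p$.** Combine (10) with the first inequality of (13), using $g_t\le\ell_t+\omega_t$. The increment of the nonnegative sequence $\mathcal E_t+\frac34Y_t$ is at most

$$\omega_t\ell_t-\frac{3p}{52}\ell_t^2+\Big(1+\frac9{2p}-\frac1{2q\kappa}\Big)\omega_t^2\le\Big(\frac{13}3+1+\frac92-10\Big)\frac{\omega_t^2}p=-\frac{\omega_t^2}{6p}.$$

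Thus $\sum_t\omega_t^2<\infty$, and (21) applies.

**Case 2: $48p\kappa\le q$ and $p\le2/3$.** Write $w_t=\operatorname{softmax}(-\mathbf u_t/\sigma)$, where $\mathbf u_0=-\sigma\log w_0$ and $\mathbf u_{t+1}=(1-q)\mathbf u_t+q\mathbf V_t$. Let

$$n_t=\|\mathbf V_t-\mathbf u_t\|_\infty/\Lambda,\qquad b_t=\mu\,d(\pi_{t+1},\pi_t).$$

Then $n_{t+1}\le(1-q)n_t+b_t$, so $n_{t+1}^2\le(1-q)n_t^2+b_t^2/q$.

Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $\omega_t\le q\kappa n_t$, and the best response $\hat w=\operatorname{softmax}(-\mathbf V_{t+1}/\sigma)$ to $\pi_{t+1}$ satisfies $\Lambda\|\hat w-w_t\|_1\le\kappa(n_t+b_t)$. For $\mathcal J_t=\min_wL(\pi_t,w)$, inequality (15) gives

$$\mathcal J_{t+1}-\mathcal J_t\ge L(\pi_{t+1},\hat w)-L(\pi_t,\hat w)\ge\frac{b_t^2}{6p}-\kappa b_t(n_t+b_t).$$

Since $b_t(n_t+b_t)\le\frac q2n_t^2+\frac3{2q}b_t^2$, the increment of $\mathcal J_t-\kappa n_t^2$ is at least

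$$\Big(\frac1{6p}-\frac{5\kappa}{2q}\Big)b_t^2+\frac{q\kappa}2n_t^2\ge\frac{q\kappa}2n_t^2.$$

This sequence is bounded above, so $\sum_tn_t^2<\infty$. Thus $\sum_t\omega_t^2<\infty$, and (21) applies.

In the remaining two cases we construct $\Theta_t$ and $Z_t\ge0$ such that

$$\begin{gathered}\tfrac12\Phi_t\le\Theta_t\le2\Phi_t+3\mu\Gamma G_t+2NZ_t,\\ \Theta_{t+1}\le\Theta_t-\tfrac12(D_t+M_t)-Z_t.\end{gathered}\tag{22}$$

These inequalities imply $\sum_tM_t<\infty$.

**Case 3: $48Nq\kappa\le1$.** Take $\Theta_t=\Xi_t+(N+1)M'_t$ and $Z_t=M'_t$. By (19),

$$N(M'_{t+1}-M'_t)\le D_t/24-12N^2\omega_t^2.$$

Together with (21), this gives the second line of (22). The first line follows from (17) and $Ny_t^2\le2N\kappa M_t\le M_t/(24q)$.

**Case 4: $48Np\kappa\le1$ and $p\le2/3$.** By Lemma A.1(a) and (15), $B_t\le G_t-G_{t+1}+y_t\sqrt{6pB_t}$. The last term is at most $B_t/2+3py_t^2$, so

$$B_t\le2(G_t-G_{t+1})+6py_t^2.\tag{23}$$

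Inequality (23) uses only $p\le2/3$.

Let $J_t=\langle w_t-w^*,\mathbf V_t-\mathbf V^*\rangle$. Then

$$\begin{aligned}I_t&=J_t-J_{t+1}+\langle w_{t+1}-w^*,\mathbf V_{t+1}-\mathbf V_t\rangle\\&\le J_t-J_{t+1}+\tfrac12\mu B_t+3py_{t+1}^2.\end{aligned}$$

Here $\mu B_t\le\mu\Gamma B_t$, and $3py_{t+1}^2\le M'_{t+1}$ by (8). Take $\Theta_t=\Phi_t+J_t+3\mu\Gamma G_t$ and $Z_t=0$. By (20), (23) and (8),

$$\Theta_{t+1}-\Theta_t\le-D_t-M_t+9Npy_t^2\le-D_t-\tfrac58M_t.$$

The first line of (22) follows from

$$|J_t|\le y_t\sqrt{2D_t}\le2\sqrt{\kappa M_tD_t}\le\sqrt{pq\kappa}\,\Phi_t\le\Phi_t/2.$$

**The cases cover (4).** If $q\le p$, then Case 1 or Case 3 applies. If $p<q$ and $p\le2/3$, then Case 2 or Case 4 applies. If $2/3<p<q$, then (4) gives $\kappa\le1/32$, so $20q\kappa\le5/8<p$ and Case 1 applies.

In every case $y_t\to0$, and so $\omega_t\to0$. By (10), $Y_t\to0$. By (11) and Lemma A.2, $\mathrm{err}_t\to0$.

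### D.3 Linear system at the equilibrium

Use coordinates $\pi\propto\pi^*e^x$ and $w\propto w^*e^h$, where $\mathbb E_{\pi^*}x=0$ at each state and $\mathbb E_{w^*}h=0$. In these coordinates, (3) is a smooth map that fixes the origin.

Let $\mathsf A^k=r_k+\gamma Pv^{\pi^*}[r_k]-v^{\pi^*}[r_k]$, and define the positive semidefinite form $\langle x,x'\rangle_*=\mu\Gamma\mathbb E_{\pi^*}[xx']$. Put $\mathcal Bh=\sum_kw^*(k)h(k)\mathsf A^k$. Let $\mathcal Cx$ be the vector $(\langle\mathsf A^k,x\rangle_*)_k$, centered under $w^*$.

The derivative of $Q^\pi[r_{w^*}]$ in $x$ vanishes at the origin, because $\pi^*$ maximizes every entry. The derivative of $Q^{\pi^*}[r_w]$ in $h$, after centering, is $\mathcal B$. Since $V_k^\pi-V_k^{\pi^*}=\mu\Gamma^\pi\mathbb E_\pi\mathsf A^k$, the derivative of $\mathbf V^\pi$ in $x$, after centering, is $\mathcal C$. The Jacobian is therefore

$$\begin{pmatrix}(1-p)I&p\mathcal B\\-\frac q\sigma\mathcal C&(1-q)I\end{pmatrix}.$$

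We have $\langle h',\mathcal{CB}h\rangle_{w^*}=\langle\mathcal Bh',\mathcal Bh\rangle_*$, so $\mathcal{CB}$ is self-adjoint and positive semidefinite in $L^2(w^*)$. To bound it, put $f=\sum_kw^*(k)h(k)r_k$ and $v=v^{\pi^*}[f]$. Then $\mathcal Bh=f+\gamma Pv-v$ and $\|f\|_N\le\Lambda\|h\|_{w^*}$.

Convexity gives $(f+\gamma Pv)^2\le(1-\gamma)(Nf)^2+\gamma P(v^2)$. Hence

$$\mathbb E_{\pi^*}(\mathcal Bh)^2=\mathbb E_{\pi^*}(f+\gamma Pv)^2-v^2\le\|f\|_N^2/N-(I-\gamma P^{\pi^*})(v^2).$$

Applying $\mu\Gamma$ gives $\langle\mathcal Bh,\mathcal Bh\rangle_*\le\Lambda^2\|h\|_{w^*}^2$. The eigenvalues of $\mathcal{CB}/\sigma$ thus lie in $[0,\kappa]$.

Let $\chi$ be an eigenvalue of the Jacobian, with eigenvector $(x,h)$. If $h=0$, then $\chi=1-p$. Otherwise, eliminating $x$ gives

$$(\chi-1+p)(\chi-1+q)+pq\varsigma=0\qquad\text{for some }\varsigma\in[0,\kappa].\tag{24}$$

A real root of (24) lies between $1-p$ and $1-q$. A nonreal root has $|\chi|^2=(1-p)(1-q)+pq\varsigma$. So the spectral radius is at most $\rho_\star$.

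Let $m=\min\{p,q\}$ and $\bar m=\max\{p,q\}$. By (4), $m\kappa\le1/48$, so

$$(1-p)(1-q)+pq\kappa\le1-m+\bar m\big(m-\tfrac{47}{48}\big)<(1-m/2)^2.$$

For the last step, $\bar m(m-\frac{47}{48})$ is nonpositive if $m\le\frac{47}{48}$, and is otherwise at most $\frac1{48}<m^2/4$. Hence $\rho_\star<1-m/2$.

For $\rho\in(\rho_\star,1)$, choose a norm in which the Jacobian has operator norm below $\rho$. The update contracts a small ball around the origin by the factor $\rho$. The iterates enter this ball by Section D.2, and on it $\mathrm{err}_t$ is at most a constant times the norm. This proves the theorem. $\square$

## E Proof of Theorem 4.2(b)

Let $m=\min\{p,q\}$. Case 3 or Case 4 applies, so (22) holds. Inequality (23) holds because $p\le1/2$.

For a state distribution $\nu_0$, define the distribution

$$\nu=\sum_{i\ge0}2^{-i-1}\nu_0(\Gamma/N)^i.$$

It satisfies $\nu\ge\nu_0/2$ and $\nu\Gamma\le2N\nu$. Let $\Psi_t=\nu\mathsf D_t/p+2\nu\Gamma G_t$. By (16), (17), (23) and $Np\le1/2$,

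$$\begin{aligned}\Psi_{t+1}&\le\Psi_t-\nu\mathsf D_t-\tfrac12\nu G_t+4y_t^2\\&\le\Big(1-\frac p8\Big)\Psi_t-\frac{\nu\Gamma G_t}{8N}+4y_t^2.\end{aligned}\tag{25}$$

First take $\nu_0=\mu$ and set $\Omega'_t=\Theta_t+\Psi_t/(32\kappa)$. By (22), (25) and (8),

$$\Omega'_{t+1}\le\Omega'_t-\frac{D_t+M_t}4-Z_t-\frac{\mu\Gamma G_t}{512N\kappa}-\frac p8\cdot\frac{\Psi_t}{32\kappa}.$$

We have $D_t+M_t\ge m\Phi_t$, $1\ge2Nm$ and $1/(512N\kappa)\ge3m/32$. The upper bound on $\Theta_t$ in (22) therefore gives $\Omega'_{t+1}\le(1-m/32)\Omega'_t$. The lower bound gives

$$y_t^2\le4\kappa\,\Omega'_0(1-m/32)^t,$$

where $\Omega'_0$ is moderate.

Next take $\nu_0=\delta_s$ for any state $s$. Unrolling (25) gives $G_t(s)\le\Psi_t\le C(1-m/32)^t$, with a moderate $C$ independent of $s$. Lemma A.2 with $\rho=1-m/64$ completes the proof. $\square$

## F Proof of Corollary 4.3

We return to the original units. The chosen steps satisfy $48\kappa q\le p$, so part (a) follows from Theorem 4.2(a).

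For (b), inequality (2) gives $\mathrm{Gap}(\pi^*,w^*)\le2\epsilon/3$. Since $\mathsf D(\pi^*,\pi_t)\le N\,\mathrm{err}_t$, Lemma A.1 gives

$$\mathrm{Gap}(\pi_t,w_t)\le\frac{2\epsilon}3+Nr_{\max}\Big(\mathrm{err}_t+\sqrt{2N\,\mathrm{err}_t}\Big).$$

The last term is at most $\epsilon/3$ once $\mathrm{err}_t\le\epsilon^2/(72N^3r_{\max}^2)$. Here $\kappa=9r_{\max}^2N^3\log|A|\log K/\epsilon^2\ge N$, so part (a) gives the claim. $\square$

## G Proof of Theorem 4.5

### G.1 A three-state instance

The states are $s_0,s_+,s_-$, the actions are $+$ and $-$, and $\mu=\delta_{s_0}$. Action $\pm$ at $s_0$ leads to the absorbing state $s_\pm$. The reward $r_1$ equals $\pm r_{\max}$ at $(s_0,\pm)$ and for both actions at $s_\pm$. Set $r_2=-r_1$. The equilibrium policy and weights are uniform.

Initialize the policy uniformly at $s_\pm$, where it then stays uniform. Put

$$x_t=\frac12\log\frac{\pi_t(+|s_0)}{\pi_t(-|s_0)},\qquad h_t=\frac12\log\frac{w_t(1)}{w_t(2)},\qquad\bar x_t=\tanh x_t,\qquad\bar h_t=\tanh h_t.$$

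Let $c_1=pNr_{\max}/\tau$ and $c_2=qNr_{\max}/\tau_w$, so that $c_1c_2=pq\kappa$. The iteration becomes

$$x_{t+1}=(1-p)x_t+c_1\bar h_t,\qquad h_{t+1}=(1-q)h_t-c_2\bar x_t,\tag{26}$$

and $\mathrm{Gap}(\pi_t,w_t)=Nr_{\max}(|\bar x_t|+|\bar h_t|)$.

An orbit that starts away from the origin never reaches it. Indeed, if $x_{t+1}=h_{t+1}=0$, then

$$0=c_2\bar x_tx_{t+1}+c_1\bar h_th_{t+1}=c_2(1-p)x_t\bar x_t+c_1(1-q)h_t\bar h_t.$$

Both terms are nonnegative, so $(1-p)x_t=(1-q)h_t=0$. Equation (26) then forces $\bar x_t=\bar h_t=0$.

### G.2 Proof of part (a)

Suppose $\rho_\star=\max\{1-p,1-q\}$. Take one state, zero rewards, and nonuniform $\pi_0,w_0$. Each step multiplies the two log-odds by $1-p$ and $1-q$, which gives the rate $\rho_\star$.

Otherwise, use (26) with $(x_0,h_0)\ne0$. The eigenvalues of its Jacobian at the origin solve (24) with $\varsigma=\kappa$. Their product is $\rho_\star^2>\max\{1-p,1-q\}^2$, so they are nonreal and have modulus $\rho_\star$. In a suitable Euclidean norm, the Jacobian is $\rho_\star$ times a rotation.

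If the orbit tends to the origin, the ratio of its successive norms tends to $\rho_\star$. This gives $\limsup_t\mathrm{err}_t^{1/t}\ge\rho_\star$. It also shows that convergence is impossible when $\rho_\star>1$, which is equivalent to $1+\kappa>1/p+1/q$. If the orbit does not tend to the origin, then $\limsup_t\mathrm{err}_t^{1/t}\ge1$.

The bound $\rho_\star\ge\kappa/(1+\kappa)$ is immediate if $\min\{p,q\}\le1/(1+\kappa)$. Otherwise it follows from

$$(1-p)(1-q)+pq\kappa=\frac\kappa{1+\kappa}+(1+\kappa)\Big(p-\frac1{1+\kappa}\Big)\Big(q-\frac1{1+\kappa}\Big).\qquad\square$$

### G.3 Proof of part (b)

Let $m=\min\{p,q\}$. We first show that $\kappa m<10$. Suppose instead that $\kappa m\ge10$, and run (26) from an admissible nonzero point. For $t\ge T$, the hypothesis gives $|\bar x_t|,|\bar h_t|\le1/10$.

On the interval where $|\tanh x|\le1/10$, the function $\psi=\log\cosh$ satisfies $\psi''\ge2/3$ and $\psi(x)\le\tanh^2x$, and we have $|x|\le1.01|\tanh x|$. Using $(a-b)^2\ge a^2/2-b^2$, we obtain for $t\ge T$

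$$\begin{aligned}\frac{\psi(x_{t+1})-\psi(x_t)}{c_1}&\ge\bar x_t\bar h_t+\frac{c_1}6\bar h_t^2-\frac{3p}{2c_1}\bar x_t^2,\\ \frac{\psi(h_{t+1})-\psi(h_t)}{c_2}&\ge-\bar x_t\bar h_t+\frac{c_2}6\bar x_t^2-\frac{3q}{2c_2}\bar h_t^2.\end{aligned}$$

Therefore $\Upsilon_t=\psi(x_t)/c_1+\psi(h_t)/c_2$ satisfies

$$\Upsilon_{t+1}-\Upsilon_t\ge\frac{p\bar x_t^2}{c_1}\Big(\frac{q\kappa}6-\frac32\Big)+\frac{q\bar h_t^2}{c_2}\Big(\frac{p\kappa}6-\frac32\Big)\ge\frac m6\Upsilon_t.$$

Since $\Upsilon_T>0$, the sequence is unbounded. This contradicts the bounds on $\bar x_t$ and $\bar h_t$, so $\kappa m<10$.

Now consider two one-state instances, both initialized uniformly.

In the first, $r_1\equiv4\epsilon/N$ and $r_2\equiv0$. The gap is $4\epsilon w_t(1)$, so the hypothesis at time $T$ gives

$$1<\log3\le\log\frac{w_T(2)}{w_T(1)}=\big(1-(1-q)^T\big)\frac{4\epsilon}{\tau_w}.$$

Hence $\tau_w\le4\epsilon\min\{1,qT\}$.

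In the second, both objectives pay $4\epsilon/N$ for action 1 and $0$ for action 2. The gap is $4\epsilon\pi_t(2)$, and the log-odds of the policy at time $T$ are $(1-(1-p)^T)\,4\epsilon/(N\tau)$. The same argument gives $N\tau\le4\epsilon\min\{1,pT\}$.

Multiplying the two bounds yields

$$\frac{N^3r_{\max}^2}\kappa=N\tau\tau_w\le16\epsilon^2mT.$$

Since $\kappa m<10$, we conclude that $T\ge N^3r_{\max}^2/(160\epsilon^2)$. $\square$

## H Limitations

When both players take small steps, the sufficient condition (4) and the necessary condition $\kappa\min\{p,q\}<2$ differ by a factor of order at most $1/(1-\gamma)$. We do not know whether this factor can be removed. It does not affect the tuned complexity in Corollary 4.3.

The constant accompanying the exact rate in Theorem 4.1 depends on the instance and the initialization. Moderate constants are proved only for the slower rates of Theorem 4.2. The lower bounds concern ERAM with constant parameters, and do not apply to methods with optimism, inner loops or step-size schedules. The analysis is tabular and does not cover ARAM, the adaptive variant in [1].
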